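# The Exact Expressive Power of Invariant-Stratified Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant-Stratified Propagation (ISP), due to Hevapathige, Zehmakan, Wijesinghe and Halgamuge, extends the 1-dimensional Weisfeiler-Leman test (1-WL) by aggregating over triangles in an order given by a node invariant. Their main theorem places the resulting test, ISP-WL, between 1-WL and 3-WL when 1-WL computes the invariant. We replace these bounds with exact results. For every invariant, we characterize the graph pairs that ISP-WL distinguishes. For degree, core number, onion layer and the 1-WL colors of each depth, we determine exactly which patterns it counts. We then give one invariant, computable in $O(n\log n)$ time on graphs of bounded degeneracy, with which ISP-WL decides isomorphism among all graphs having no induced cycle of length six or more. No fixed $k$-WL does this. The proof rests on a new decomposition theorem: under any node ordering, such a graph has a tree decomposition in which each bag is reached from one node in three ascending steps. The number three is optimal.

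## 1 Introduction

Message-passing Graph Neural Networks (GNNs) cannot separate graphs that 1-WL fails to separate [2, 3]. Higher-order tests are stronger, but they process all tuples of nodes. The ISP framework [1] offers a sparse alternative in which a graph invariant $\phi$ schedules aggregation over triangles. Its expressivity theorem [1, Theorem 4.3] leaves three questions, all raised by its authors:

- **Distinguishable Pairs.** The bounds $\text{1-WL}\prec\text{ISP-WL}(\phi)\prec\text{3-WL}$ do not say which graphs the test separates.
- **Invisible Patterns.** The bounds are the same for degree, core number and onion layer. They do not show what each invariant adds or what it misses.
- **Comparison with Higher-Order Tests.** The theorem guarantees the power of $k$-WL only by assuming that $\phi$ already has it. It names no graph family on which an inexpensive invariant suffices.

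In this paper we answer all three. Our contributions are:

- **Exact Distinguishing Power:** For every $\phi$, ISP-WL is equivalent to counting homomorphisms from an explicit family of labeled cacti (Theorem 4.1).
- **Exact Pattern Expressivity:** We find the patterns counted with each of the three main invariants of [1], as part of an infinite strict hierarchy. We also lower the upper bound from 3-WL to NC-1-WL, and the bound remains strict (Theorem 4.2).
- **Completeness at Near-Linear Cost:** With a single invariant, ISP-WL is complete on a family that contains all chordal graphs, chordal bipartite graphs and cographs. On this family it exceeds every $k$-WL (Theorems 4.3–4.5).

## 2 Related Work

### 2.1 Sparse Tests Beyond 1-WL

NC-1-WL [4] aggregates over triangles in every round and is strictly weaker than 3-WL. EB-1WL [5] colors edges, lies strictly between NC-1-WL and 3-WL, and takes linear time per round on graphs of bounded degeneracy. Loopy WL [6] counts cacti with short cycles. Barceló et al. [7] characterize 1-WL with added pattern counts through homomorphisms from decorated trees, following [9, 10]. Measuring a test by the patterns it counts was proposed by Zhang et al. [8].

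For constant $\phi$, Theorem 4.1 is the triangle case of [7]. The new part is the effect of stratification. Our counterexamples adapt the Cai–Fürer–Immerman construction [12], and we compare their homomorphism counts by Roberson's linear-system argument [13].

### 2.2 Orderings and Decompositions

Bressan [14] counts a fixed pattern in degenerate graphs by decomposing its acyclic orientations into reachability sets. Bera et al. [15, 16] show that one reachability set per bag suffices, for all orientations, exactly when the pattern has no induced cycle of length at least six. Graphs of bounded degeneracy without such cycles have bounded treewidth [21], so their isomorphism problem is known to be polynomial [22].

The reachability sets in [14–16] have unbounded depth, so their cost grows with the pattern. An isomorphism test needs patterns as large as its input. Theorem 4.3 bounds the depth by three for all patterns at once. The refinement we run on these sets is a form of relational color refinement [17].

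## 3 ISP Framework

Graphs are finite, simple and nonempty. We write $T(v)$ for the set of pairs $\{u,w\}$ that form a triangle with $v$. A *long hole* is an induced cycle of length at least six. For two tests, $A\preceq B$ means that $B$ distinguishes every pair that $A$ does, and $A\prec B$ means that the converse also fails.

A test *counts* $F$ if any two graphs it does not distinguish have the same number $\hom(F,\cdot)$ of homomorphisms from $F$. Let $\mathcal H(\phi)$ be the set of patterns counted by ISP-WL$(\phi)$.

Let $c_r$ be the 1-WL color after $r$ rounds and $c_\infty$ the stable color. Thus $c_0$ is constant and $c_1$ is the degree. When colors serve as an invariant, they may be ranked in any order.

The *onion decomposition* [20] starts with $\kappa=0$. Each step raises $\kappa$ to the current minimum degree, if that is larger, and deletes all nodes of degree at most $\kappa$. The step at which $v$ is deleted is its *layer* $\lambda(v)$, and the value of $\kappa$ at that step is its *core number*.

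### 3.1 ISP-WL Algorithm

The values of an isomorphism-invariant node function $\phi$ are ranked as $1,\dots,L$ across the graphs being compared. Define the *view* of $u$ from stratum $\ell$ by

$$
\mathrm{view}_\ell(u)=\begin{cases}(\phi(u),c_{\rm ISP}(u))&\text{if }\phi(u)<\ell,\\ (\phi(u),\bot)&\text{otherwise.}\end{cases}
$$

For $\ell=1,\dots,L$, each node $v$ with $\phi(v)=\ell$ receives

$$
c_{\rm ISP}(v)=\mathrm{Hash}\Big(\ell,\ \{\!\{\,\{\!\{\mathrm{view}_\ell(u),\mathrm{view}_\ell(w)\}\!\}:\{u,w\}\in T(v)\,\}\!\}\Big),
$$

where Hash is injective. The output is the stable 1-WL refinement of $c_{\rm ISP}$.

This is Algorithm 1 of [1], whose gap encoding carries exactly the values $\{\!\{\phi(u),\phi(w)\}\!\}$ once $\phi(v)$ is known. We update each stratum simultaneously and treat pairs as unordered, so that the output does not depend on node numbering.

**Proposition 3.1 (Absorption).** *Let $c$ color the nodes of $G$ and $H$. Suppose $c(v)$ determines $\phi(v)$, the multiset of colors of the neighbors of $v$, and the multiset of color pairs in $T(v)$. Then $c(v)$ determines the ISP-WL$(\phi)$ color of $v$.*

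Call $\phi$ *1-WL-determined* if $\phi(v)=\phi(w)$ whenever $v$ and $w$ have the same stable color in 1-WL-equivalent graphs. Core number and onion layer are examples, since each peeling step deletes the same color classes from both graphs.

This node-level hypothesis is the one used in the proof of [1, Theorem 4.3(1)]. A hypothesis on histograms alone would not suffice. On graphs with equally many nodes of degree 0 and 1, let $\phi$ mark the former if the graph contains $K_4$ and the latter otherwise. On other graphs, mark nothing. Then 1-WL determines the histogram of $\phi$. Yet ISP-WL$(\phi)$ separates the 3-WL-equivalent $4\times4$ rook and Shrikhande graphs once an isolated edge and two isolated nodes are added to each.

### 3.2 Pattern Families

**Definition 3.2 (Stratified Cactus).** A *tower* is a rooted graph with nodes labeled by strata, defined recursively. It consists of a root with some label $\ell$ and any number, possibly zero, of triangles sharing only the root. The other corners have arbitrary labels, and each corner with label less than $\ell$ may be the root of a further tower. A *stratified cactus* is a tree with a tower rooted at each node.

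**Definition 3.3 (Pendant Patterns).** For $0\le r\le\infty$, the class $\mathcal P_r$ consists of the graphs in which every cycle is a triangle and the following holds. After the edges of any one triangle are deleted, at least two of its corners are roots of tree components of depth at most $r$.

These classes increase strictly, as shown by a triangle with paths of length $r+1$ at two corners.

### 3.3 The Cone Invariant

A step along an edge from $u$ to $v$ is *ascending* if $\lambda(u)\le\lambda(v)$. The *cone* of $v$ is the set of nodes reached from $v$ in at most three ascending steps. A tuple of distinct nodes, possibly empty, is *guarded* if it lies in one cone.

**Definition 3.4 (Cone Invariant).** For a guarded tuple $s$, let $\chi_0(s)$ record the adjacencies and layers of its entries. Set

$$
\chi_{i+1}(s)=\mathrm{Hash}\Big(\big(\chi_i(s\circ\pi)\big)_\pi,\ \{\!\{\chi_i(su):su\text{ is guarded}\}\!\}\Big).
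$$

Here $su$ appends the node $u$, and $\pi$ runs over all ordered selections of distinct positions of $s$, including the empty selection and the identity. The invariant $\phi^\star(v)$ is the stable color of the tuple $(v)$.

## 4 Theoretical Analysis

We state the results on expressivity, completeness and complexity here and prove them in the Appendix.

### 4.1 Expressive Power

The first theorem needs no assumption on the invariant.

**Theorem 4.1 (Exact Distinguishing Power).** *ISP-WL$(\phi)$ distinguishes $G$ and $H$ if and only if some stratified cactus has different numbers of label-preserving homomorphisms to $(G,\phi)$ and $(H,\phi)$.*

We next turn to unlabeled patterns.

**Theorem 4.2 (Exact Pattern Expressivity).** *Let $0\le r\le\infty$.*

1. *If $\phi$ is 1-WL-determined, then $\mathcal P_0\subseteq\mathcal H(\phi)\subseteq\mathcal P_\infty$ and*
$$\text{1-WL}\prec\text{ISP-WL}(\phi)\prec\text{NC-1-WL}.$$
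2. *If $c_r$ is a function of $\phi$, then $\mathcal P_r\subseteq\mathcal H(\phi)$.*
3. *If $\phi$ is a function of $c_r$, core number and onion layer, then $\mathcal H(\phi)\subseteq\mathcal P_r$.*

Statements 2 and 3 give the following exact answers.

| Invariant $\phi$ | $\mathcal H(\phi)$ |
|---|---|
| Constant, core number or onion layer | $\mathcal P_0$ |
| Degree | $\mathcal P_1$ |
| 1-WL color after $r$ rounds | $\mathcal P_r$ |
| Stable 1-WL color | $\mathcal P_\infty$ |

Thus core and onion stratification count no pattern beyond those counted with a single stratum. A learned combination of degree, core number and onion layer counts no pattern beyond those counted with degree alone.

### 4.2 Completeness

Going further requires an invariant that 1-WL does not determine. For a graph with a linear order on its nodes, let $R_r(w)$ be the set of nodes reached from $w$ by increasing paths with at most $r$ edges.

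**Theorem 4.3 (Cone Decomposition).** *Let $F$ have no long hole. For every linear order on its nodes, $F$ has a tree decomposition in which each bag lies in $R_3(w)$ for some node $w$. The statement is false with $R_2$ in place of $R_3$.*

This lets one fixed invariant handle graphs of every size.

**Theorem 4.4 (Completeness Beyond the WL Hierarchy).**

1. *Let $G$ and $H$ have no long hole. Nodes $v\in V(G)$ and $w\in V(H)$ have the same ISP-WL$(\phi^\star)$ color if and only if some isomorphism $G\to H$ maps $v$ to $w$.*
2. *For every $k$, there are two non-isomorphic graphs without long holes that $k$-WL does not distinguish.*
3. *On all graphs, $\text{EB-1WL}\prec\text{ISP-WL}(\phi^\star)$.*
4. *There are two graphs, with no induced cycle longer than six, that 3-WL distinguishes and ISP-WL$(\phi^\star)$ does not.*

So the cycle length in statement 1 is sharp, and ISP-WL$(\phi^\star)$ is incomparable with $k$-WL for every $k\ge3$.

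### 4.3 Complexity

**Theorem 4.5 (Time Complexity).** *For graphs with $n$ nodes in total and degeneracy at most $d$, where $d\ge2$, the color classes of $\phi^\star$ and of ISP-WL$(\phi^\star)$ can be computed in time $2^{O(d^3\log d)}\,n\log n$.*

For fixed $d$, this matches the $O(n\log n)$ bound for 1-WL.

## 5 Conclusion, Limitations, and Future Work

We have characterized the pairs that ISP-WL distinguishes, found the patterns it counts with its main invariants, and given a family on which it is complete while no $k$-WL is.

The gain in Theorem 4.4 comes from the invariant $\phi^\star$, which the triangle stream does not refine further. The dependence on $d$ in Theorem 4.5 is large, and we make no empirical claim. Two questions remain open. One is whether $\phi^\star$ also separates every graph without a long hole from every graph with one. The other is to determine $\mathcal H(\phi)$ for invariants such as betweenness.

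# Appendix

## A Background

As in [1], 3-WL is the first level stronger than 1-WL. For $k\ge2$, $k$-WL has the distinguishing power of $k$-variable first-order logic with counting [12]. We use three published facts.

- **(F1)** Two node-colored graphs are 1-WL-equivalent if and only if every colored tree has equally many color-preserving homomorphisms to both. The number of homomorphisms from a rooted tree of depth at most $r$ that send the root to $v$ is a function of $c_r(v)$ [7, 9, 10].
- **(F2)** For $k\ge2$, two graphs are $k$-WL-equivalent if and only if their homomorphism counts agree for all patterns of treewidth less than $k$ [9, 10]. The test counts no other pattern [11].
- **(F3)** The stable partition of a colored digraph with $N$ nodes and $M$ arcs can be computed in time $O((N+M)\log N)$ [23].

A *tree decomposition* is a tree of node sets, called bags, such that every edge lies in a bag and the bags containing any given node form a nonempty subtree. Every clique lies in a bag. Hence decompositions of two graphs that meet in a common clique can be joined by one tree edge.

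## B Proofs

### B.1 Framework Section

**Proof of Proposition 3.1.** Suppose $c$ determines $c_{\rm ISP}$ on the strata below $\ell$. Then it determines $\mathrm{view}_\ell$ everywhere. By the hypothesis on triangles, it determines $c_{\rm ISP}$ on stratum $\ell$. So $c$ determines $c_{\rm ISP}$ by induction. By the hypothesis on neighbors, it also determines each later 1-WL round. ∎

### B.2 Expressivity

**Proof of Theorem 4.1.** For a tower $P$, let $h_P(v)$ count the label-preserving homomorphisms that send its root to $v$. We regard $h_P$ as a function on $V(G)\sqcup V(H)$. The product $h_Ph_Q$ is zero if the root labels differ. Otherwise it is the function of the tower obtained by identifying the two roots. The functions of the single-node towers sum to 1.

We use the following consequence of interpolation. A unital algebra of real functions on a finite set contains every function that is constant on each class of points the algebra does not separate.

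We first show that two nodes agree on all $h_P$ exactly when they have the same $c_{\rm ISP}$. Single-node towers separate different strata, so we induct on the common stratum $\ell$.

Call a tower *allowed* if it is a single node or its root label is less than $\ell$. The functions of allowed towers span a unital algebra. By induction, this algebra consists of all functions of $\mathrm{view}_\ell$. At a node $v$ of stratum $\ell$, the count of a tower with root label $\ell$ is a product of terms

$$
\sum_{(u,w):\ \{u,w\}\in T(v)}h_P(u)\,h_Q(w)\qquad(P,Q\text{ allowed}),
$$

and each single term is the count of a tower. These terms are functions of $c_{\rm ISP}(v)$. Conversely, by bilinearity they determine the number of pairs in $T(v)$ with any two prescribed views. So they determine $c_{\rm ISP}(v)$, which completes the induction.

It follows that the $h_P$ span exactly the functions of $c_{\rm ISP}$. A stratified cactus with tree $S$ and towers $P_x$ has

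$$
\sum_{g\in\mathrm{Hom}(S,G)}\ \prod_{x\in V(S)}h_{P_x}(g(x))
$$

label-preserving homomorphisms to $G$. By multilinearity, all these numbers agree for $G$ and $H$ exactly when all colored tree counts agree for $(G,c_{\rm ISP})$ and $(H,c_{\rm ISP})$. Now apply (F1). ∎

**Proof of Theorem 4.2.** We first prove statement 2. Let $F\in\mathcal P_r$. For each triangle choose two corners as in Definition 3.3, and delete their trees. These trees contain no node of another triangle, so they are pairwise disjoint, and a forest remains.

Consider one triangle together with its two trees, rooted at the third corner. By (F1), its rooted count at $v$ is determined by the pairs of $c_r$-colors in $T(v)$, and hence by $c_{\rm ISP}(v)$. So $\hom(F,G)$ is a sum over homomorphisms of the forest, with node weights that are functions of $c_{\rm ISP}$. By (F1), ISP-WL determines this sum.

We next prove both upper bounds on $\mathcal H(\phi)$ with one construction. Let $F\notin\mathcal P_r$, taking $r=\infty$ for statement 1. In both statements $\phi$ is 1-WL-determined.

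*The base graph.* There is a cycle $Z$ in $F$ of one of two kinds. Either $|Z|\ge4$, or $Z$ is a triangle with two corners that violate Definition 3.3. In the second case, once the edges of $Z$ are deleted, the component of each of these two corners contains a cycle or is a tree with a path of length $r+1$ from the corner.

Let $F_0$ be the 2-core of $F$ together with these at most two paths. No path is added when $r=\infty$. If $Z$ is a triangle, at least two of its corners have degree at least 3 in $F_0$. Folding the remaining trees onto edges gives a homomorphism $g_0:F\to F_0$ that is the identity on $F_0$.

*The two graphs.* Fix an edge $e_0$ of $Z$. For $z\in V(F_0)$, let $V_z$ be the space of even-weight vectors over $\mathbb F_2$ indexed by the edges at $z$. For $j\in\{0,1\}$, take the nodes $(z,s)$ with $s\in V_z$. For each edge $e=zz'$, join $(z,s)$ and $(z',s')$ when

$$
s(e)+s'(e)=j\cdot[e=e_0]. \tag{1}
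$$

Call the single node over a leaf of $F_0$ a *tip*. The number of non-tip neighbors of $(z,s)$ depends only on $z$.

Choose an odd $D$ larger than all degrees. From $K_{D+2}$, delete the edges of a two-edge path and of a perfect matching on the other nodes. The resulting gadget has one node of degree $D-1$, and all its other nodes have degree $D$. Attach private copies of the gadget to each non-tip node, each by a bridge to the node of degree $D-1$, until the graph without its tips is $D$-regular. Call the result $G_j$.

*The counts differ.* Let $B$ be $F_0$ with the corresponding gadgets attached. Both $G_j$ project homomorphically onto $B$. A node over a gadget at $z$ is specified by a vector of $V_z$, and adjacency over gadget edges and bridges is equality of these vectors.

So the lifts of any homomorphism $F\to B$ to $G_j$ are the solutions of a linear system. Its coefficient matrix does not depend on $j$, and it is homogeneous for $j=0$. Hence there are at least as many lifts to $G_0$ as to $G_1$. The map $g_0$ lifts to $G_0$. It does not lift to $G_1$, because summing (1) over the edges of $F_0$ would give $0=1$. Therefore $\hom(F,G_0)>\hom(F,G_1)$.

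*The graphs are 1-WL-equivalent.* For $z\in Z$, pair $(z,s)$ with the node obtained by flipping $s$ on the two edges of $Z$ at $z$. Pair the corresponding nodes of their gadgets as well. These pairs and the remaining single nodes are the *classes*, and they are the same in both graphs.

Two classes over an edge of $Z$ are joined by a perfect matching. Two classes over any other edge of $F_0$ are joined completely or not at all, independently of $j$. Thus the number of neighbors that a node has in a given class depends only on its own class, and not on $j$. The graphs are therefore 1-WL-equivalent, and $\phi$ is a function of the class.

*The invariant is constant over $Z$.* If $r=\infty$, both graphs are regular, so $\phi$ is constant. Otherwise, only tips and their neighbors have degree other than $D$. They are at distance at least $r$ from the nodes over $Z$, so those nodes have the same $c_r$. Peeling deletes the tips first and then the $D$-regular remainder in one step. So core number and layer are also constant over $Z$.

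*The graphs are ISP-WL-equivalent.* A triangle of $G_j$ lies in a gadget or over a triangle of $F_0$. Gadget triangles are the same at corresponding nodes.

Fix three classes over a triangle of $F_0$ other than $Z$. At most two of its edges belong to $Z$, so the perfect-matching constraints among the classes form a forest. Hence the number of triangles on these classes through a given node depends neither on the choice of that node within its class nor on $j$.

If $Z=zz'z''$ is a triangle and $z$ is any corner, we may assume $\deg z'\ge3$ in $F_0$. Each node over $z$ then lies in $2^{\deg z''-2}\cdot2^{\deg z'-3}$ triangles over $Z$, for either $j$. Since $\phi$ is constant over $Z$, all of them contribute the same pair of views.

By induction on strata, $c_{\rm ISP}$ is a function of the class. So is its 1-WL refinement. Hence $F\notin\mathcal H(\phi)$, which proves statement 3 and the inclusion $\mathcal H(\phi)\subseteq\mathcal P_\infty$.

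It remains to finish statement 1. Statement 2 gives $\mathcal P_0\subseteq\mathcal H(\phi)$. ISP-WL refines 1-WL and counts $K_3$, which 1-WL does not. On NC-1-WL-equivalent graphs, the stable NC-1-WL coloring satisfies Proposition 3.1, because that test refines by neighbor colors and by color pairs in $T(v)$. So ISP-WL$(\phi)\preceq$ NC-1-WL.

For strictness, take a triangle with a further triangle attached at each of two corners. This pattern is not in $\mathcal P_\infty$. Its count is the sum of $4\,|T(u)|\,|T(w)|$ over ordered triangles $(v,u,w)$, which NC-1-WL determines. ∎

### B.3 Cone Decomposition

In this subsection $F$ is linearly ordered and has no long hole. We write $N(X)$ for the nodes outside $X$ with a neighbor in $X$, and $N^+[X]$ for $X$ together with the larger neighbors of its nodes. Two sets are *separated* if they are disjoint and no edge joins them. Connected sets are nonempty.

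The first lemma uses the private-neighbor argument familiar from work on dominating cliques [19].

**Lemma B.1.** *Let $K$ and $K'$ be separated connected sets, and let $I\subseteq N(K)\cap N(K')$ be a nonempty independent set. Then $I\subseteq N(Q)$ for some clique $Q\subseteq K$.*

**Proof.** Take a minimal connected $Q\subseteq K$ with $I\subseteq N(Q)$, and suppose it is not a clique. Choose $q,q'$ at maximum distance in $F[Q]$. This distance is at least 2, and deleting either node leaves $Q$ connected. By minimality there are $s,s'\in I$ whose only neighbors in $Q$ are $q$ and $q'$, respectively. Combine a shortest $q$–$q'$ path in $Q$ with a shortest $s$–$s'$ path whose interior lies in $K'$. The result is a long hole. ∎

**Proof of Theorem 4.3.** A *state* is a triple $(I,\mathcal K,W)$, where $\mathcal K$ is a family of pairwise separated connected sets with union $U$. The sets $I$, $U$ and $W$ are pairwise disjoint and satisfy:

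- **(S1)** $I$ is independent, is separated from $W$, and lies in some $R_2(w)$.
- **(S2)** Every edge between $U$ and $I\cup W$ has its smaller end in $U$.
- **(S3)** If $I\ne\emptyset$, then $W\subseteq N(U)$ and $I\subseteq N(K)$ for every $K\in\mathcal K$.
- **(S4)** Each $K\in\mathcal K$ has a *partner*: a connected set $K'\subseteq V(F)$, separated from $K$, with $I\cup(N(K)\cap W)\subseteq N(K')$.

The *torso* $\tau$ of the state is $F[W]$ with each set $N(K)\cap W$ made into a clique.

We prove by induction on $|W|$ that $\tau$ has a tree decomposition in which, for every bag $B$, the set $B\cup N^+[I]$ lies in some $R_3(w)$. The theorem is the case $(\emptyset,\emptyset,V(F))$.

If $W=\emptyset$, a single empty bag works by (S1). Otherwise let $x=\min W$, and let $\mathcal A$ consist of the members of $\mathcal K$ adjacent to $x$. Define

$$
K^*=\{x\}\cup\bigcup\mathcal A,\qquad M=\{x\}\cup\big(N(K^*)\cap W\big),\qquad Y=M\setminus N^+[x].
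$$

Then $M$ is the closed neighborhood of $x$ in $\tau$. As $x$ is minimal, $Y$ consists of the nodes of $M\setminus\{x\}$ that are not adjacent to $x$ in $F$.

*Step 1: decomposing $M$.* We claim that $(I\cup\{x\},\mathcal A,Y)$ is a state. The set $I\cup\{x\}$ is independent and separated from $Y$. Conditions (S2) and (S4) are inherited. Condition (S3) follows from the old (S3) and the definitions of $\mathcal A$ and $Y$.

It remains to place $I\cup\{x\}$ in some $R_2(w)$. If $\mathcal A=\emptyset$, then $I=\emptyset$ by (S3), and $w=x$ works. Otherwise apply Lemma B.1 to some $K\in\mathcal A$, its partner, and $I\cup\{x\}$. This gives a clique $Q\subseteq K$. By (S2), every node of $I\cup\{x\}$ has a smaller neighbor in $Q$. So $w=\min Q$ works.

Let $\tau_0$ be the torso of this state, and decompose it by induction. Add $M\setminus Y\subseteq N^+[x]$ to every bag. The bags still satisfy the required condition. They now decompose the graph $\tau_M$ obtained from $\tau_0$ by adding the nodes of $M\setminus Y$ as universal nodes.

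*Step 2: if $J$ is connected and separated from $K^*$, then $N(J)\cap M$ is a clique of $\tau_M$.* Suppose not. Then some $y,y'\in N(J)\cap Y$ are non-adjacent in $\tau_0$. Choose $K,K_1\in\mathcal A$ adjacent to $y$ and $y'$, respectively. Non-adjacency in $\tau_0$ gives $y'\notin N(K)$, $y\notin N(K_1)$ and $yy'\notin E(F)$.

Take shortest paths from $x$ to $y$ through $K$, from $y$ to $y'$ through $J$, and from $y'$ to $x$ through $K_1$. Each has an interior node, since $x,y,y'$ are pairwise non-adjacent. The sets $K,J,K_1$ are pairwise separated, and each is adjacent to only two of $x,y,y'$. So the paths form a long hole, a contradiction.

Applying this to the members of $\mathcal K\setminus\mathcal A$ shows that every edge of $\tau[M]$ belongs to $\tau_M$.

*Step 3: the rest of the torso.* Let $C$ be a component of $\tau-M$, and let $S\subseteq M\setminus\{x\}$ be its neighborhood in $\tau$. Let $\mathcal K_C$ consist of the members of $\mathcal K$ adjacent to $C$. None of them belongs to $\mathcal A$. The set $J=C\cup\bigcup\mathcal K_C$ is connected in $F$, is separated from $K^*$, and satisfies $S\subseteq N(J)$.

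We check that $(I,\ \mathcal K_C\cup\{K^*\},\ C\cup S)$ is a state.

- (S1) is inherited.
- (S2) holds because $x$ is minimal in $W$ and has no neighbor in $I$.
- For (S3), let $I\ne\emptyset$. Then $\mathcal A\ne\emptyset$, so $I\subseteq N(K^*)$. Each node of $C$ is adjacent to a member of $\mathcal K_C$, and $S\subseteq N(K^*)$.
- For (S4), the old members keep their partners, and $J$ is a partner of $K^*$. Indeed, $N(K^*)\cap(C\cup S)=S\subseteq N(J)$. If $I\ne\emptyset$, then $\mathcal K_C\ne\emptyset$, so $I\subseteq N(J)$.

This state omits $x$ from its last coordinate, so induction decomposes its torso. That torso contains every edge of $\tau$ that meets $C$, and it has $S$ as a clique. By Step 2, $S$ is also a clique of $\tau_M$. Join the two decompositions at bags containing $S$. Doing this for every $C$ completes the induction.

*Optimality.* Order six nodes as $a<b<p<q<e<f$, with edges $ab,bp,bq,pe,qe,ef,af$. This graph has no long hole. None of the sets $\{a,e\}$, $\{b,e,f\}$ and $\{p,q,e,f\}$ lies in any $R_2(w)$.

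Suppose that a decomposition had every bag inside some $R_2(w)$. Joining all nodes that share a bag gives a chordal supergraph in which none of these three sets is a clique. The edge $be$ is absent, since otherwise the cycle $abef$ would force $bf$. The cycle $bpeq$ then forces $pq$. The node $e$ has no chord in the cycles $abpef$ and $abqef$, so chordality forces $pf$ and $qf$. Thus $\{p,q,e,f\}$ is a clique, a contradiction. ∎

### B.4 Completeness

Every edge and every triangle lies in the cone of a node of smallest layer in it. So $\phi^\star$ satisfies Proposition 3.1, and ISP-WL$(\phi^\star)$ has the same color classes as $\phi^\star$. We may therefore work with $\phi^\star$ directly.

**Lemma B.2.** *Let $F$ have no long hole and let $z\in V(F)$. The number of homomorphisms $F\to G$ that send $z$ to $v$ is a function of $\phi^\star(v)$, independent of $G$.*

**Proof.** It suffices to count the homomorphisms $h$ with $\lambda\circ h=\ell$ for a fixed labeling $\ell:V(F)\to\mathbb N$, and then to sum over $\ell$. Order $F$ so that $\ell$ is non-decreasing, and take the decomposition of Theorem 4.3. Each such $h$ maps every bag into a cone.

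Call a map on a bag *admissible* if it preserves edges, respects $\ell$, and has its image in a cone. The homomorphisms to be counted are exactly the maps that are admissible on every bag and send $z$ to $v$.

By inserting subsets of bags, we may assume that the root bag is $\{z\}$ and the leaf bags are empty. We may also assume that every non-leaf bag either differs by one node from its only child or has two children equal to itself.

The *type* of an admissible map records which nodes it identifies and the stable color of the tuple of its distinct values, listed in order of first occurrence. By Definition 3.4, the type determines the types of all restrictions. It also determines the multiset of types of admissible extensions to one more node, since the new value either repeats an old value or extends the guarded tuple.

We claim that the number of admissible extensions to all bags below a given bag depends only on the type. At a leaf this number is 1. With two children it is a product. With a smaller child it is the number for the restriction. With a larger child it is a sum over one-node extensions. The claim follows by induction, and the root bag gives the lemma. ∎

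**Proof of Theorem 4.4.** For statement 1, isomorphisms clearly preserve colors. For the converse we use Lovász's inversion argument [18]. Suppose $\phi^\star(v)=\phi^\star(w)$, root $G$ at $v$ and $H$ at $w$, and let all maps preserve roots.

Let $\mathrm{ind}(F',G)$ count the rooted induced subgraphs isomorphic to $F'$. Let $\mathrm{sur}(F,F')$ count the homomorphisms that are surjective on nodes. Then

$$
\hom(F,G)=\sum_{F'}\mathrm{sur}(F,F')\,\mathrm{ind}(F',G),
$$

and likewise for $H$. Only graphs $F'$ without long holes contribute to either sum. The coefficient of $F'=F$ is positive. Every other contributing $F'$ has fewer nodes than $F$, or equally many nodes and more edges.

By Lemma B.2 and induction in this order, $\mathrm{ind}(F,G)=\mathrm{ind}(F,H)$ for every rooted $F$ without a long hole. Taking $F=G$ and $F=H$ gives a rooted isomorphism.

For statement 2, we may assume $k\ge2$. The graph $K_{k,k}$ has treewidth $k$, so by (F2) there are $k$-WL-equivalent graphs $X,X'$ with different counts of it. Homomorphism counts are multiplicative under categorical products. Hence the bipartite graphs $X\times K_2$ and $X'\times K_2$ are $k$-WL-equivalent and non-isomorphic, and so are their complements. Each complement is covered by two cliques, so its induced cycles have at most four nodes.

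For statement 3, recall the update of EB-1WL [5] at an ordered edge $(u,v)$. It uses the previous color of $(u,v)$, the colors of the edges leaving $u$, those leaving $v$, and the color pairs of $(u,y),(v,y)$ for common neighbors $y$. Edges and triangles are guarded. By induction on rounds, the stable cone color of $(u,v)$ therefore determines its EB-1WL color. The color of the empty tuple determines the number of nodes and the multiset of edge colors. So EB-1WL $\preceq$ ISP-WL$(\phi^\star)$. Strictness follows from statements 1 and 2, because EB-1WL $\preceq$ 3-WL [5].

For statement 4, take six *fibers* $\{z_i^0,z_i^1\}$ with $i\in\mathbb Z_6$. Join all nodes in equal or consecutive fibers. Put each node of an even fiber in a $K_8$ with seven private nodes. Given $\sigma\in\mathbb F_2^6$, add for each $i$ and $\varepsilon$ a *marker* adjacent to $z_i^\varepsilon$ and $z_{i+1}^{\varepsilon+\sigma_i}$. Let $G$ have $\sigma=0$, and let $H$ have exactly one nonzero $\sigma_i$.

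Markers and private nodes have cliques as neighborhoods, and the remaining graph is $C_6$ with each node replaced by a clique. So no induced cycle is longer than six. The edges at nodes of degree two form two 12-cycles in $G$ and one 24-cycle in $H$. Three variables suffice to say that any two nodes of degree two are joined by at most 12 such edges. Hence 3-WL distinguishes $G$ and $H$.

In both graphs the onion layers are, in order, the markers, the odd fibers, the private nodes and the even fibers. Call each fiber, each pair of markers between two fibers, and each set of private nodes at a fiber a *part*. For odd $i$, let $U_i$ consist of the fibers $i-1,i,i+1$, the markers between them and their private nodes. These three sets cover the graph and are closed under ascending steps. So every cone lies in one of them.

Call a tuple $s$ of $G$ and a tuple $s'$ of $H$ *related* if some part-preserving isomorphism $G[U_i]\to H[U_i]$ maps $s$ to $s'$. If $s$ also lies in another $U_j$, then such an isomorphism exists on $U_j$ too. Indeed, $U_i\cap U_j$ is one even fiber with its private nodes. A map on this set extends to $U_j$ by flipping the next two fibers as the markers require.

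It follows that related tuples are both guarded or both unguarded. Related guarded tuples have the same $\chi_0$, and their subtuples are related. Now consider their extensions by a node of a given part. If no $U_j$ contains both $s$ and this part, neither tuple has such a guarded extension. Otherwise an isomorphism on $U_j$ matches these extensions bijectively in related pairs.

By induction, related guarded tuples have equal colors in every round. The empty tuples are related, so $\phi^\star$ has the same histogram on $G$ and $H$. ∎

### B.5 Complexity

**Proof of Theorem 4.5.** The onion layers can be computed with a priority queue in time $O(dn\log n)$. The threshold $\kappa$ never exceeds $d$, so each node has at most $d$ neighbors in its own or later layers. Every cone therefore has at most $\Delta=1+d+d^2+d^3$ nodes.

There are $O(\Delta!\,n)$ guarded tuples, and each has $O(\Delta!)$ ordered subtuples. List them and remove duplicates by sorting. Form a digraph with an arc $s\to s\circ\pi$ labeled $\pi$ for each selection $\pi$, and an arc $s\to su$ with a separate label for each guarded extension. Replace each label by a colored node that subdivides the arc.

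This digraph has size $2^{O(\Delta\log\Delta)}n$. Its stable partition, started from $\chi_0$, restricts to the stable partition of Definition 3.4. By (F3), it can be computed in time $2^{O(d^3\log d)}\,n\log n$. As shown at the start of B.4, the same color classes are the output of ISP-WL$(\phi^\star)$. ∎
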